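\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{algorithm}{Algorithm}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Z}{\mathcal{Z}}

\title{WORST-CASE QUANTIZATION OF DISCRETE DISTRIBUTIONS:\\
COVERING DENSITIES OF 2-UNIFORMLY SMOOTH NORMS\\ AND OF SUBSPACES OF $L_r$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider worst-case quantization of probability distributions on $m$ letters, with error
measured by a norm. In the high-rate limit, the number of bits needed beyond the volume bound is
the logarithm of the translative covering density of the unit ball in dimension $n=m-1$. We prove
that this density is at least $cn$ for every 2-uniformly smooth norm and for every subspace of
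$L_r$, $1<r<\infty$, where $c>0$ depends only on the smoothness constant or on $r$. For every
subspace of $L_1$ it is at least $cn/\ln^6 n$. These results extend the Coxeter--Few--Rogers
bound for Euclidean balls to classes of norms with no rotational symmetry or product structure.
Together with Rogers' upper bound, they show that the excess rate is $\log_2 m+O(\log\log m)$ bits
throughout each of these classes.
\end{abstract}

\section{INTRODUCTION}
The oldest lower bound on the size of a worst-case quantizer compares the volume of the source set
with the volume of one ball. Its accuracy depends on how much the balls in a covering are forced
to overlap. In 1957, Rogers~\cite{Rogers} showed that translates of any convex body cover
$\mathbb{R}^n$ with density $O(n\log n)$. Two years later, Coxeter, Few and Rogers~\cite{CFR}
showed that Euclidean balls require density at least $(e^{-3/2}+o(1))n$. Their proof relies on
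Euclidean geometry. Bounds of this strength for other bodies are recent. There is a linear bound
for simplices~\cite{Simplex}, and specially constructed bodies require density of order $n\log n$,
both for lattice coverings~\cite{LiLiu} and for arbitrary translates~\cite{OpenAI}.

The same question arises in compression of probability distributions. Motivated by universal
coding and by histogram descriptors in computer vision, Reznik~\cite{Reznik} treated this task as a
covering problem for the probability simplex. He expressed the best high-rate performance under
$L_r$ norms through {\em covering coefficients}, and designed a fast quantizer based on the lattice
of types. For finite $r$ the coefficients were left as unspecified constants. Other norms are
also used to compare histograms, among them the earth mover's distance on a line or a tree, its
sliced versions, and $L_r$ errors over families of linear statistics.

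We know of no published lower bound, growing with the dimension, that applies to all such norms.
A bound of this kind needs some hypothesis, because cubes tile space.

Here we show that two standard hypotheses of Banach space theory are enough: 2-uniform
smoothness, and isometric embeddability in $L_r$ with $r<\infty$. Section~2 defines the problem,
and Section~3 states the results. Section~4 proves them by means of a randomized algorithm that
finds an uncovered point when the centers are too sparse. Section~5 compares the resulting limits
with lattice quantizers, and Section~6 concludes.

\section{DESCRIPTION OF THE PROBLEM}
Let $\Omega_m$ be the set of probability distributions on $m\geqslant 4$ letters, and put $n=m-1$.
Differences of distributions lie in the $n$-dimensional space
$X=\{z\in\mathbb{R}^m:\sum_i z_i=0\}$. Let $\|\cdot\|$ be a norm on $X$, with unit ball $B$, and
let $\lambda$ denote volume. The rate needed to guarantee error $\varepsilon$ is
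\[
R(\varepsilon)=\min\Bigl\{\log_2|Q| \,:\, Q\subset\Omega_m,\
\max_{p\in\Omega_m}\min_{q\in Q}\|p-q\|\leqslant\varepsilon\Bigr\}.
\]
We are interested in the {\em excess rate}
\[
\Delta(X)=\lim_{\varepsilon\to0}\Bigl[R(\varepsilon)-
\log_2\frac{\lambda(\Omega_m)}{\lambda(\varepsilon B)}\Bigr].
\]
The limit is taken with $m$ fixed. We then study its dependence on $m$.

Three classes of norms will appear. We call $X$ a {\em subspace of $L_r$} if
$\|z\|=\|\Gamma z\|_{L_r}$ for some injective linear map $\Gamma$. All the distances named in the
Introduction, with $r$ finite, have this form. For instance, the earth mover's distance on a tree
is $\sum_e \ell_e|p(T_e)-q(T_e)|$, where $\ell_e$ is the length of the edge $e$ and $T_e$ is the
subtree below it. We call $X$ {\em 2-uniformly smooth} with constant $S\geqslant1$ if
\begin{equation}\label{eq:smooth}
\|z+h\|^2+\|z-h\|^2\leqslant 2\|z\|^2+2S\|h\|^2\qquad\text{for all }z,h.
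\end{equation}
It is {\em 2-uniformly convex} with constant $s\in(0,1]$ if the reverse inequality holds with $s$
in place of $S$. Subspaces of $L_r$ and of the Schatten $r$-class have $S=r-1$ when
$2\leqslant r<\infty$, and $s=r-1$ when $1<r\leqslant2$~\cite{BCL}.

\section{ACHIEVABLE PERFORMANCE LIMITS}
Let $\theta(X)$ be the {\em translative covering density} of $B$. It equals the infimum, over
periodic sets $Q$ with $Q+B=X$, of $\lambda(B)$ times the number of points of $Q$ per unit volume.
The high-rate covering theorem~\cite[Theorem~10.7]{GL} and Rogers' theorem~\cite{Rogers} give
\begin{equation}\label{eq:known}
\Delta(X)=\log_2\theta(X),\qquad 1\leqslant\theta(X)\leqslant n\ln n+n\ln\ln n+5n .
\end{equation}
The requirement $Q\subset\Omega_m$ affects only $o(\varepsilon^{-n})$ centers near the boundary.

Our main result is the following.

\begin{theorem}\label{th:main}
Let $X$ be a real normed space of dimension $n\geqslant2$. There are positive constants $c$,
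depending only on the indicated parameters, for which the following statements hold.
\begin{enumerate}
\item[(a)] If $X$ is 2-uniformly smooth with constant $S$, then $\theta(X)\geqslant c(S)\,n$.
\item[(b)] If $X$ is a subspace of $L_r$, $1<r<\infty$, then $\theta(X)\geqslant c(r)\,n$.
\item[(c)] If $X$ is a subspace of $L_1$, then $\theta(X)\geqslant c\,n/\ln^6n$.
\item[(d)] If $X$ is 2-uniformly convex with constant $s$, then
$\theta(X)\geqslant c(s)\,n^{s^2/512}$.
\end{enumerate}
\end{theorem}

By (\ref{eq:known}), parts (a)--(c) are sharp up to logarithmic factors. Since
$\lambda(\Omega_m)=\sqrt m/n!$, they have the following immediate consequence.

\begin{theorem}\label{th:rate}
In cases (a)--(c), as $\varepsilon\to0$,
\[
R(\varepsilon)=(m-1)\log_2\frac1\varepsilon+\log_2\frac{\sqrt m}{(m-1)!\,\lambda(B)}
+\Delta(X)+o(1),\qquad \Delta(X)=\log_2m+O(\log\log m).
\]
The constant in $O(\cdot)$ depends only on $S$ or $r$.
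\end{theorem}

In particular, for each fixed $1\leqslant r<\infty$, the covering coefficient
$(\theta(X)/\lambda(B))^{1/n}$ is determined within a factor $1+O(m^{-1}\log\log m)$.

\section{AN ALGORITHM FOR FINDING AN UNCOVERED POINT}
We start a Brownian motion at a random point. Whenever it threatens to end inside one of the balls,
we damp its motion in the direction normal to that ball. By convexity, motion in the remaining
directions increases the distance to the center. When there are too few centers, the damping
removes too little of this gain, and the endpoint is uncovered.

Random walks that freeze dangerous directions come from discrepancy theory~\cite{Bansal,LM}, and
Klartag~\cite{Klartag} used such a process to construct sphere packings. The work here lies in
showing that a general norm is nearly affine along the walk, and in bounding the curvature lost to
damping.

\subsection{Algorithm design}
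Throughout, $c,C$ are positive constants depending only on $S$, $r$ or $s$. They may change from
line to line. Since $\theta(X)\geqslant1$, we may assume that $n$ is large. A quantity is
{\em negligible} if it is $O(n^{-k})$ for every fixed $k$, uniformly over the class of spaces
considered. We write $\bar\Phi$ for the upper tail of the standard normal law, and set
\[
T=10\ln n,\qquad L=(\ln n)^{7/6}.
\]
Note that $e^{-cL}$ is negligible.

\subsubsection{Counting centers}
Fix $\kappa\in[1,2]$, to be specified in each case, and put
\[
V(z)=\|z\|^\kappa/\kappa,\qquad N=n/\kappa,\qquad K=\{V\leqslant N\}.
\]
Let $Q+K=X$ be a periodic covering of density $\theta$. We may assume $\theta\leqslant n$.

Let $\mu$ be the probability measure with density proportional to $e^{-V}$. Under $\mu$ the variable
$V$ has the Gamma law with shape $N$, so
\begin{equation}\label{eq:gamma}
\E_\mu e^{tV}=(1-t)^{-N}\quad(t<1),\qquad \mu\{V>2n\}\leqslant(2/e)^n .
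\end{equation}
If $\Psi$ is an injective Lipschitz map with Jacobian $J_\Psi$, a change of variables gives
\begin{equation}\label{eq:jac}
\E_\mu\bigl[J_\Psi(z)\,e^{V(z)-V(\Psi(z))}\bigr]\leqslant1 .
\end{equation}

Let $x$ be uniform on a period cell of $Q$. For every measurable $\psi\geqslant0$ we have
$\E\sum_q\psi(x-q)=\theta\lambda(K)^{-1}\int\psi$. By homogeneity,
$\lambda\{V\leqslant N+t\}=(1+t/N)_+^N\lambda(K)$ and $\int e^{-V}=\Gamma(N+1)N^{-N}\lambda(K)$.
With Stirling's bound, this yields
\begin{align}
\E\,\#\{q\in Q:V(x-q)\leqslant N+t\}&\leqslant\theta e^t\qquad(t\in\mathbb{R}),\label{eq:count}\\
\E\sum_{q\in Q}\psi(x-q)&\leqslant3\sqrt n\,\theta\,\E_\mu\bigl[e^{V-N}\psi\bigr].\label{eq:avg}
\end{align}

\subsubsection{Regularity conditions}
The walk will move in a subspace $F\subset X$ with a Euclidean norm $|\cdot|$. Let $G$ be a
standard Gaussian vector in $F$, and let $g(z)\in F$ be the gradient of $V$ along $F$, or a
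subgradient where the gradient does not exist. In Sections~4.3 and~4.4 we find $F$, constants
$\delta,\beta>0$, and a set $\Z\subset X$ of {\em typical points}, whose complement has negligible
$\mu$-measure. With $\eta^2=T/(\delta^2n)$, they satisfy three conditions.
\begin{enumerate}
\item[(A)] $|g(z)|\geqslant\delta\sqrt n$ for $z\in\Z$.
\item[(B)] $\E_\mu\exp(2\eta^2|g|^2)\leqslant n^{C_0}$ for a constant $C_0$.
\item[(C)] $\eta\,|g(z+\eta w)-g(z)|\leqslant n^{-\beta}(1+\rho(w))$ for $z\in\Z$ and $w\in F$,
where $\rho$ is a norm on $F$ with $\E\rho(G)^2\leqslant1$.
\end{enumerate}
We assume these conditions until the end of Section~4.2.

For $w\in F$ and $0\leqslant t\leqslant1$, define
\begin{align*}
a_z&=\eta g(z),& f_z(w)&=V(z+\eta w)-V(z)-\langle a_z,w\rangle,\\
u_z(t,w)&=\E f_z(w+\sqrt{1-t}\,G),& y_z&=V(z)+u_z(0,0)-N .
\end{align*}
The functions $f_z$ and $u_z(t,\cdot)$ are convex and nonnegative. By (A), $|a_z|^2\geqslant T$ on
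$\Z$. Once $x$ is chosen, a subscript $q$ stands for the subscript $x-q$.

Put $Y=(C_0+4)\ln n$. Call a center $q$ {\em near} if $V(x-q)\leqslant N+Y$, and {\em far}
otherwise.

\subsubsection{The walk}
\begin{algorithm}
Given $x$ and a standard Brownian motion $\xi$ in $F$:
\begin{enumerate}
\item Start with $W_0=0$ and an empty set $A_0$ of active centers.
\item For $0\leqslant t\leqslant1$, move according to
\[
dW_t=\Sigma_t^{1/2}d\xi_t,\qquad
\Sigma_t=\Bigl(I+L\sum_{q\in A_t}a_qa_q^{\top}\Bigr)^{-1}.
\]
\item As soon as a near center $q$ satisfies $y_q+\langle a_q,W_t\rangle\leqslant3$, add it to the
active set permanently.
\item Output $x+\eta W_1$.
\end{enumerate}
\end{algorithm}
The matrix $\Sigma_t$ changes only finitely many times, so the process is well defined. Let $\Pi_t$
be the orthogonal projection onto the span of $\{a_q:q\in A_t\}$. Then
\begin{equation}\label{eq:sigma}
0\preceq I-\Sigma_t\preceq\Pi_t,\qquad
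I-\Sigma_t\preceq L\sum_{q\in A_t}a_qa_q^\top,\qquad
a_q^\top\Sigma_ta_q\leqslant\frac1L\quad(q\in A_t).
\end{equation}

\subsection{Analysis}
We will use the standard bound
$\Prob\{\sup_t|M_t|\geqslant b,\ \langle M\rangle_1\leqslant v\}\leqslant2e^{-b^2/2v}$ for a
continuous martingale $M$ on $[0,1]$ starting at zero. The {\em lost curvature} at $z$ is defined
as
\[
D_z=\frac12\int_0^1\tr\bigl[(I-\Sigma_t)\nabla^2u_z(t,W_t)\bigr]dt\geqslant0 .
\]

\begin{proposition}\label{pr:lin}
Let $z\in\Z$, $W_0=0$, and $dW_t=\Sigma_t^{1/2}d\xi_t$ for any progressively measurable
$0\preceq\Sigma_t\preceq I$. Except with negligible probability,
\begin{equation}\label{eq:lin}
\bigl|V(z+\eta W_1)-N-y_z-\langle a_z,W_1\rangle+D_z\bigr|\leqslant1 .
\end{equation}
\end{proposition}
\begin{proof}
The function $u_z$ is continuous, and for $t<1$ it is smooth and satisfies
$\partial_tu_z+\frac12\tr\nabla^2u_z=0$. By It\^o's formula, the expression inside the absolute
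value equals $M_1=\int_0^1\langle\nabla u_z(t,W_t),dW_t\rangle$. Condition (C) gives
$|\nabla u_z(t,w)|\leqslant n^{-\beta}(2+\rho(w))$.

Add $\int_0^1(I-\Sigma_t)^{1/2}d\xi'_t$ to $W_1$, where $\xi'$ is an independent Brownian motion.
The sum is a standard Gaussian vector, and its conditional expectation given $W$ is $W_1$. The
inequalities of Doob and Jensen, and the equivalence of Gaussian moments, give
\[
\E\sup_t\rho(W_t)^k\leqslant2^k\,\E\rho(G)^k\leqslant C_k\qquad\text{for each fixed }k\geqslant2 .
\]
Hence $\sup_t\rho(W_t)\leqslant n^{\beta/2}$ except with negligible probability. On this event
$\langle M\rangle_1\leqslant9n^{-\beta}$, and the martingale bound finishes the proof.
\end{proof}

Next we choose the starting point. For $t\geqslant0$ let
\[
\Theta(t)=\sum_{q\text{ near},\ x-q\in\Z}\bar\Phi\Bigl(\frac{y_q-3+t}{|a_q|}\Bigr).
\]

\begin{proposition}\label{pr:start}
There is a point $x$ with the following properties.
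\begin{enumerate}
\item[(i)] There are at most $n^2e^Y$ near centers, and $x-q\in\Z$ for each of them.
\item[(ii)] $\sum_{q\text{ far}}\exp\bigl(2N-2V(x-q)+2|a_q|^2\bigr)\leqslant1/n$.
\item[(iii)] $y_q\geqslant T/8$ for every near center.
\item[(iv)] $\Theta(t)\leqslant C\theta e^{-t/2}$ for $0\leqslant t\leqslant T$.
\end{enumerate}
\end{proposition}
\begin{proof}
Take $x$ uniform on a period cell. By (\ref{eq:count}), the mean number of near centers is at most
$ne^Y$. By (\ref{eq:avg}), the mean number of those with $x-q\notin\Z$ is at most
$3n^{3/2}e^Y\mu(X\setminus\Z)$, which is negligible. By (\ref{eq:avg}) and (B), the sum in (ii) has
mean at most $3n^{3/2}e^{-Y}n^{C_0}=3n^{-5/2}$. So (i) and (ii) hold with probability $1-o(1)$.

Apply Proposition~\ref{pr:lin} with $\Sigma_t=I$. For $z\in\Z$, up to a negligible error,
\[
\bar\Phi\Bigl(\frac{y_z-3+t}{|a_z|}\Bigr)=\Prob\{y_z+\langle a_z,G\rangle\leqslant3-t\}
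\leqslant\Prob\{V(z+\eta G)\leqslant N+4-t\}.
\]
The point $x+\eta G$ is again uniform modulo the periods. Summing over the centers in $\Theta(t)$
and using (\ref{eq:count}), we get
\begin{equation}\label{eq:Theta}
\E\,\Theta(t)\leqslant2e^4\theta e^{-t},\qquad0\leqslant t\leqslant T .
\end{equation}
The accumulated error is negligible, and is absorbed because $\theta e^{-t}\geqslant n^{-10}$.

If (i) holds and (iii) fails, then $\Theta(T/2)\geqslant\bar\Phi(5\sqrt T/8)\geqslant e^{-T/4}$.
By (\ref{eq:Theta}), this has probability at most $C\theta e^{-T/4}=o(1)$. Also by
(\ref{eq:Theta}), with probability at least $1/2$ we have
$\sum_{j=0}^{\lfloor T\rfloor}e^{j/2}\Theta(j)\leqslant C\theta$. This implies (iv), since $\Theta$
is nonincreasing.
\end{proof}

The next statement is the core of the argument. Few centers become active, and yet a covering
forces a substantial loss of curvature.

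\begin{proposition}\label{pr:walk}
Run Algorithm~1 from the point $x$ of Proposition~\ref{pr:start}. Then
\begin{equation}\label{eq:active}
\E|A_t|\leqslant C\theta\,e^{-(1-t)T/40},\qquad0\leqslant t\leqslant1,
\end{equation}
and, with probability $1-o(1)$,
\begin{equation}\label{eq:loss}
\max_{q\text{ near}}D_q\geqslant1 .
\end{equation}
\end{proposition}
\begin{proof}
The martingale $\langle a_q,W_t\rangle$ has quadratic variation at most $|a_q|^2t$. A time change
and the reflection principle give
\[
\Prob\{q\in A_t\}\leqslant2\bar\Phi\Bigl(\frac{y_q-3}{|a_q|\sqrt t}\Bigr).
\]
We have $t^{-1/2}\geqslant1+(1-t)/2$, and $y_q-3\geqslant T/10$ by (iii). Therefore
$\E|A_t|\leqslant2\Theta((1-t)T/20)$, and (\ref{eq:active}) follows from (iv).

By convexity, a center $q$ can cover the output only if
$V(x-q)+\langle a_q,W_1\rangle\leqslant N$. Since
$\E e^{-2\langle a_q,W_1\rangle}\leqslant e^{2|a_q|^2}$, property (ii) shows that the output is
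covered by a far center with probability at most $1/n$.

Now let $q$ be near. The quantity $y_q+\langle a_q,W_t\rangle$ exceeds $3$ until $q$ becomes active.
After that, it accumulates quadratic variation at most $1/L$, by (\ref{eq:sigma}). Hence
$y_q+\langle a_q,W_1\rangle>2$, except with probability $2e^{-L/2}$. There are polynomially many
near centers. So, except with negligible probability, (\ref{eq:lin}) gives
\[
V(x+\eta W_1-q)-N>1-D_q\qquad\text{for all near }q .
\]
Some center must cover the output, and (\ref{eq:loss}) follows.
\end{proof}

For later use we record that (\ref{eq:active}) and Jensen's inequality give, for each fixed
$\alpha\in(0,1]$,
\begin{equation}\label{eq:int}
T\int_0^1\E\bigl(|A_t|/n\bigr)^\alpha dt\leqslant\frac C\alpha\,(\theta/n)^\alpha .
\end{equation}

\subsection{Smooth norms: proof of Theorem~1(a)}
We first choose the subspace $F$. The use of type and cotype together with an extremal ellipsoid
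is standard in the local theory of normed spaces; see~\cite{FLM}.

\begin{proposition}\label{pr:F}
Suppose that (\ref{eq:smooth}) holds. There are a constant $\alpha=\alpha(S)\in(0,1]$, a Euclidean
norm $|\cdot|\leqslant\|\cdot\|$, and a subspace $F$ of dimension at least $n/2$, such that every
orthogonal projection $\Pi$ of rank $k$ in $F$ satisfies
\begin{equation}\label{eq:ell}
\E\|\Pi G\|^2\leqslant Cn\,(k/n)^\alpha .
\end{equation}
\end{proposition}
\begin{proof}
Let $|\cdot|$ be defined by the ellipsoid of least volume containing $B$. John's
theorem~\cite{John} gives vectors with $|v_i|=\|v_i\|=1$ and weights $\gamma_i>0$ with
$\sum\gamma_iv_iv_i^\top=I$. For a subspace $E$ write $\ell(E)^2=\E\|G_E\|^2$, where $G_E$ is
standard Gaussian in $E$. We may realize $G_X$ as $\sum\sqrt{\gamma_i}\,\zeta_iv_i$, with
independent standard normal $\zeta_i$. Applying (\ref{eq:smooth}) to one summand at a time gives
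$\ell(X)^2\leqslant S\sum\gamma_i=Sn$.

The same computation shows that any space satisfying (\ref{eq:smooth}) has type~2. By the
Maurey--Pisier theorem~\cite{MP}, it has some finite cotype $\nu\geqslant2$. This means that
\[
\Bigl(\sum_j\|z_j\|^\nu\Bigr)^{2/\nu}\leqslant C\,\E\Bigl\|\sum_j\pm z_j\Bigr\|^2
\]
for all finite families of vectors, with independent random signs. Both $\nu$ and $C$ can be taken
to depend only on $S$, because (\ref{eq:smooth}) is preserved under $\ell_2$-sums of spaces.

Let $E_j$ be mutually orthogonal subspaces. Apply the cotype inequality to independent vectors
$G_{E_j}$, take expectations, and use convexity of the $\ell_{\nu/2}$ norm. This gives
$\sum_j\ell(E_j)^\nu\leqslant C\ell(X)^\nu\leqslant C_1n^{\nu/2}$.

Choose a maximal orthogonal family of subspaces satisfying
$\ell(E_j)^\nu>2C_1n^{\nu/2}\dim(E_j)/n$. Their dimensions add up to at most $n/2$. Let $F$ be the
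orthogonal complement of their sum. By maximality, (\ref{eq:ell}) holds with $\alpha=2/\nu$.
\end{proof}

Take $\kappa=2$. The case $k=1$ of (\ref{eq:ell}) gives $\|w\|\leqslant b|w|$ on $F$, where
$b^2=Cn^{1-\alpha}$. For the convex function $V$, condition (\ref{eq:smooth}) says that $V$ is
differentiable and that its derivative is $S$-Lipschitz from $X$ to $X^*$. Thus, for $w\in F$,
\begin{equation}\label{eq:lip}
V(z+w)\leqslant V(z)+\langle g(z),w\rangle+\tfrac S2\|w\|^2,\qquad
|g(z+w)-g(z)|\leqslant Sb\|w\| .
\end{equation}
The Hessian $H$ of $V$ along $F$ exists almost everywhere and satisfies
$0\leqslant w^\top Hw\leqslant S\|w\|^2$. Consequently $H\preceq Sb^2I$ and
$\tr H\leqslant S\,\E\|G\|^2\leqslant Cn$.

\subsubsection{Verification of the conditions}
On each coset of $F$, let $z_0$ minimize $V$, and consider the dilation $\Psi(z)=z+t(z-z_0)$ with
$t=1/(128S)$. Its Jacobian is at least $(1+t)^{n/2}\geqslant e^{tn/4}$. Suppose that
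$V(z)\leqslant2n$ and $|g(z)|<\sqrt n/64$. Then
$|z-z_0|\leqslant\|z-z_0\|\leqslant2\|z\|\leqslant4\sqrt n$, and (\ref{eq:lip}) gives
\[
V(\Psi(z))-V(z)\leqslant tn/16+8St^2n=tn/8 .
\]
Applying (\ref{eq:jac}) on each coset, we see that such points have $\mu$-measure at most
$e^{-tn/8}$. In view of (\ref{eq:gamma}), we may take $\delta=1/64$ and
$\Z=\{|g|\geqslant\delta\sqrt n\}$. This gives (A).

Next consider $\Psi(z)=z-tg(z)$ with $t=1/(2Sb^2)$. This map preserves the cosets of $F$. It is
injective, since $tg$ is $\frac12$-Lipschitz on each coset. Its Jacobian is
$\det(I-tH)\geqslant e^{-2t\tr H}\geqslant e^{-Ctn}$, and by (\ref{eq:lip}) it decreases $V$ by at
least $t|g|^2/2$. So (\ref{eq:jac}) gives $\E_\mu e^{t|g|^2/2}\leqslant e^{Ctn}$. For large $n$ we
have $2\eta^2\leqslant t/2$, and Jensen's inequality yields
$\E_\mu e^{2\eta^2|g|^2}\leqslant e^{C\eta^2n}$. This is (B).

Finally, (\ref{eq:lip}) bounds the left side of (C) by
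$Sb\eta^2\|w\|\leqslant CTn^{-\alpha/2}\|w\|/\sqrt n$. Thus (C) holds with $\beta=\alpha/3$ and
$\rho(w)=\|w\|/\sqrt{Cn}$.

\subsubsection{Lost curvature}
Gaussian smoothing preserves the bound on the Hessian, so
$w^\top\nabla^2u_z\,w\leqslant S\eta^2\|w\|^2$. By (\ref{eq:sigma}) and (\ref{eq:ell}), for every $z$,
\[
\tr\bigl[(I-\Sigma_t)\nabla^2u_z\bigr]\leqslant\tr\bigl[\Pi_t\nabla^2u_z\bigr]
\leqslant S\eta^2\,\E_G\|\Pi_tG\|^2\leqslant CT\,(|A_t|/n)^\alpha .
\]
The right side does not depend on $z$. Hence (\ref{eq:int}) gives
$\E\max_qD_q\leqslant C(\theta/n)^\alpha$. By (\ref{eq:loss}), this expectation is at least $1/2$.
Therefore $\theta\geqslant cn$.\hfill$\square$

\subsection{Subspaces of $L_r$: proof of Theorem~1(b,c)}
For $r\geqslant2$, part (b) follows from part (a). Let $1\leqslant r<2$. We use two known results.

First, every $n$-dimensional subspace of $L_r$ embeds with distortion $1+\epsilon$ in $\ell_r^M$,
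where $M$ is bounded by a polynomial in $n$ and $1/\epsilon$~\cite{Schechtman,BLM}. Distortion
$1+1/n$ changes $\theta(X)$ by a factor of at most $e$. So we may assume that $X\subset\ell_r^M$
with $M\leqslant n^C$.

Second, Lewis' theorem~\cite{Lewis} provides a Euclidean structure on $X$, at most $M$ unit vectors
$v_i$, and weights $\gamma_i>0$, such that
\[
\sum_i\gamma_iv_iv_i^\top=I,\qquad\|z\|^r=\sum_i\gamma_i|z(i)|^r,\qquad
\text{where }z(i)=\langle v_i,z\rangle .
\]
In particular $\sum\gamma_i=n$, and for all real numbers $b_i$,
\begin{equation}\label{eq:frame}
\Bigl|\sum_i\gamma_ib_iv_i\Bigr|^2\leqslant\sum_i\gamma_ib_i^2 .
\end{equation}

Take $F=X$ and $\kappa=r$. With $\phi(a)=|a|^r/r$ and $\phi'(0)=0$, we have
$V(z)=\sum\gamma_i\phi(z(i))$ and $g(z)=\sum\gamma_i\phi'(z(i))v_i$. The curvature of $\phi$ is
unbounded at zero, so we need to control the weight of the small coordinates,
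\[
\omega_\tau(z)=\sum_{i:\,|z(i)|<\tau}\gamma_i .
\]
These coordinates are dependent, and we use (\ref{eq:jac}) in place of a law of large numbers.

\subsubsection{Verification of the conditions}
We have $|\phi'(a+b)-\phi'(a)|\leqslant\min\{2|b|^{r-1},\,4|b||a|^{r-2}\}$. Use the first bound when
$|z(i)|<\tau$, and the second otherwise. By (\ref{eq:frame}), for $0<\tau\leqslant1$,
\begin{equation}\label{eq:cont}
|g(z+h)-g(z)|^2\leqslant4\omega_\tau(z)+16|h|^2/\tau^2 .
\end{equation}

\begin{proposition}\label{pr:typ}
There is a constant $\delta>0$ such that, outside a set of negligible $\mu$-measure,
\begin{equation}\label{eq:typ}
\omega_\tau(z)\leqslant24\tau n\quad\text{for all }\tau\in[n^{-1/2},1],
\qquad\text{and}\qquad|g(z)|\geqslant\delta\sqrt n .
\end{equation}
\end{proposition}
\begin{proof}
By (\ref{eq:gamma}), we need only consider points with $V(z)\leqslant2n$. For such points
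$\sum\gamma_i|z(i)|^r\leqslant4n$. Let $\chi_\tau$ be the projection of $\mathbb{R}$ onto
$[-\tau,\tau]$. For $0<t\leqslant1$, define
\[
\Psi(z)=z+t\sum_i\gamma_i\,\chi_\tau(z(i))\,v_i .
\]
This Lipschitz map is the gradient of a strictly convex function, so it is injective. By
(\ref{eq:frame}), it moves each point by at most $t\tau\sqrt n$. Since $1+a\geqslant2^a$ on $[0,1]$,
its Jacobian is almost everywhere
\[
\det\Bigl(I+t\sum_{i:\,|z(i)|<\tau}\gamma_iv_iv_i^\top\Bigr)\geqslant2^{t\omega_\tau(z)} .
\]

First take $t=1$ and $\tau\leqslant1$. For $|h|\leqslant\sqrt n$, inequality (\ref{eq:frame}) gives
\[
|g(z+h)|^2\leqslant4\sum_i\gamma_i\bigl(2+|z(i)|^r+h(i)^2\bigr)\leqslant28n .
\]
So $\Psi$ increases $V$ by at most $6\tau n$. By (\ref{eq:jac}), the points under consideration with
$\omega_\tau>12\tau n$ have measure at most $e^{-\tau n}$. A union bound over dyadic
$\tau\in[n^{-1/2},1]$, and monotonicity in $\tau$, prove the first claim.

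Now take $\tau=8$ and a small constant $t$. We have $\omega_8(z)\geqslant n/2$, so the Jacobian is
at least $2^{tn/2}$. Suppose that $z$ satisfies the first claim and that $|g(z)|<\delta\sqrt n$. The
displacement $h=\Psi(z)-z$ has length at most $8t\sqrt n$. Convexity and (\ref{eq:cont}), used with
threshold $t^{2/3}$, give
\[
V(z+h)-V(z)\leqslant|g(z+h)|\,|h|\leqslant8tn\,(\delta+34t^{1/3}).
\]
For small enough $\delta$ and $t$, this is at most $tn/8$. By (\ref{eq:jac}), such points have
measure at most $e^{-tn/5}$.
\end{proof}

For $r=1$ we also need to know that the gradient has no large coordinates.

\begin{proposition}\label{pr:flat}
If $r=1$, then $\max_i|\langle v_i,g(z)\rangle|\leqslant L$ outside a set of negligible
$\mu$-measure.
\end{proposition}
\begin{proof}
Temporarily replace $\phi(a)$ by $\sqrt{a^2+\epsilon^2}$ in the definitions of $V$, $g$ and $\mu$.
Then $|\phi'|\leqslant1$ and $\phi''\geqslant0$. For a unit vector $e$, put
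$\psi_e=\langle e,g\rangle$. Define the finite quantities
\[
P=\sup_e\E_\mu\bigl[|\psi_e|\cosh(\psi_e/4)\bigr],\qquad
U=\sup_{e,i}\E_\mu\bigl[\phi''(z(i))\cosh(\psi_e/4)\bigr].
\]
For unit vectors $e,e'$ we have
$|\partial_{e'}\psi_e|\leqslant\sum_i\gamma_i|e(i)e'(i)|\,\phi''(z(i))$. The coefficients
$\gamma_i|e(i)e'(i)|$ add up to at most $1$. Hence
$\E_\mu[\,|\partial_{e'}\psi_e|\cosh(\psi_e/4)]\leqslant U$.

We use integration by parts, $\E_\mu\partial_ef=\E_\mu\psi_ef$, twice. Take
$f=\phi'(z(i))\cosh(\psi_e/4)$ and the direction $v_i$. Since
$|b|\cosh(a/4)\leqslant|a|\cosh(a/4)+|b|\cosh(b/4)$, we obtain
\[
U\leqslant2P+U/4 .
\]
Next take $f=\sinh(\psi_e/4)$ and the direction $e$. Since
$|a|\cosh(a/4)\leqslant a\sinh(a/4)+4$, we obtain
\[
P\leqslant U/4+4 .
\]
These two inequalities give $P\leqslant12$. By Fatou's lemma, the bound persists as
$\epsilon\to0$. Thus $\mu\{|\psi_{v_i}|>L\}\leqslant Ce^{-L/4}$, and there are at most $n^C$
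indices $i$.
\end{proof}

Let $\Z$ consist of the points satisfying (\ref{eq:typ}) and, when $r=1$, the bound in
Proposition~\ref{pr:flat}. Then (A) holds. By (\ref{eq:frame}), $|g|^2\leqslant n+2V$, so (B) follows
from (\ref{eq:gamma}). Finally, (\ref{eq:cont}) with $\tau=n^{-1/3}$ gives
\[
\eta^2|g(z+\eta w)-g(z)|^2\leqslant CT^2n^{-1/3}\bigl(1+|w|^2/n\bigr).
\]
So (C) holds with $\beta=1/7$ and $\rho(w)=|w|/\sqrt n$.

\subsubsection{Lost curvature}
Let $\phi_\sigma$ be the convolution of $\phi$ with the centered normal density of variance
$\sigma^2$. Then
\begin{equation}\label{eq:second}
0\leqslant\phi_\sigma''(a)\leqslant C\max\{|a|,\sigma\}^{r-2}.
\end{equation}
By scaling, it is enough to check this for $\sigma=1$. For $r>1$, the function $\phi_1''$ is a
Gaussian average of the locally integrable function $(r-1)|a|^{r-2}$. For $r=1$, it is twice the
normal density. In both cases it is bounded, and is $O(|a|^{r-2})$ at infinity.

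With $\sigma=\eta\sqrt{1-t}$, we have
\[
\nabla^2u_z(t,W_t)=\eta^2\sum_i\gamma_ik_iv_iv_i^\top,\qquad
k_i=\phi_\sigma''\bigl(z(i)+\eta W_t(i)\bigr).
\]
Let $\mathcal E$ be the event that $|W_t(i)|\leqslant\ln n$ for all $i$ and $t$. Its complement has
negligible probability. Put $\tau_0=2\eta\ln n$. On $\mathcal E$, for all $z\in\Z$, the bounds
(\ref{eq:typ}) and (\ref{eq:second}) give
\begin{equation}\label{eq:k}
k_i\leqslant C|z(i)|^{r-2}\ \text{ if }|z(i)|\geqslant\tau_0,\qquad
\sum_{i:\,|z(i)|<\tau_0}\gamma_ik_i\leqslant\frac{Cn\eta^{r-1}\ln n}{\sqrt{1-t}} .
\end{equation}

{\em The case $1<r<2$.} Suppose that $\Pi_t\neq0$, and put $\tau=\operatorname{rank}(\Pi_t)/n$. We
split the sum $\sum_i\gamma_ik_i|\Pi_tv_i|^2$ into three parts. Since
$\sum_i\gamma_i|\Pi_tv_i|^2=\tau n$, the indices with $|z(i)|\geqslant\max\{\tau,\tau_0\}$ contribute
at most $Cn\tau^{r-1}$. By (\ref{eq:typ}) and a dyadic decomposition, the indices with
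$\tau_0\leqslant|z(i)|<\tau$ contribute at most
$Cn\sum_{j\geqslant0}(2^{-j}\tau)^{r-1}\leqslant Cn\tau^{r-1}$. The remaining indices are covered by
(\ref{eq:k}). Thus
\[
\tr\bigl[(I-\Sigma_t)\nabla^2u_z\bigr]\leqslant CT\Bigl(\frac{|A_t|}n\Bigr)^{r-1}
+\frac{CT\eta^{r-1}\ln n}{\sqrt{1-t}} .
\]
By (\ref{eq:loss}) and (\ref{eq:int}),
\[
\tfrac12\leqslant\E\bigl[1_{\mathcal E}\max_qD_q\bigr]\leqslant C(\theta/n)^{r-1}+o(1).
\]
This proves part (b).

{\em The case $r=1$.} Now all the curvature may lie in few directions, and the rank of $\Pi_t$ does
not control the loss well enough. We use the second bound in (\ref{eq:sigma}) and
Proposition~\ref{pr:flat} instead. They give, for every $i$,
\[
v_i^\top(I-\Sigma_t)v_i\leqslant L\sum_{q\in A_t}\langle v_i,a_q\rangle^2
\leqslant L^3\eta^2|A_t| .
\]
By (\ref{eq:k}) and a dyadic decomposition of $[\tau_0,1]$, we have
$\sum_i\gamma_ik_i\leqslant Cn\ln n/\sqrt{1-t}$. Hence
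\[
\tr\bigl[(I-\Sigma_t)\nabla^2u_z\bigr]\leqslant\frac{CL^3\ln^3n}{\sqrt{1-t}}\cdot\frac{|A_t|}n .
\]
Since $\int_0^1(1-t)^{-1/2}e^{-(1-t)T/40}dt\leqslant CT^{-1/2}$, Proposition~\ref{pr:walk} gives
\[
\tfrac12\leqslant\E\bigl[1_{\mathcal E}\max_qD_q\bigr]\leqslant CL^3(\ln n)^{5/2}\,\frac\theta n
=C\,\frac{\theta\ln^6n}n .
\]
This proves part (c).\hfill$\square$

\subsection{Uniformly convex norms: proof of Theorem~1(d)}
In this case we do not verify (A)--(C). A single Gaussian step gives the weaker bound stated in (d).
Take $\kappa=2$ and $F=X$, and suppose that $\theta\leqslant n^{1/4}$. Uniform convexity gives
\begin{equation}\label{eq:conv}
V(z+h)\geqslant V(z)+\langle g(z),h\rangle+\tfrac s2\|h\|^2 .
\end{equation}
Define $|\cdot|$ by the ellipsoid of largest volume inside $B$. Then $\|\cdot\|\leqslant|\cdot|$ and
$|g(z)|^2\leqslant2V(z)$. Using John's decomposition as in Proposition~\ref{pr:F}, we get
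$\E\|G\|^2\geqslant sn$. The variance of $\|G\|$ is at most $1$, since the norm is 1-Lipschitz.

By (\ref{eq:count}) and the bound $\sum_{j\in\mathbb{Z}}(1+j^2)^{-1}<4$, there is an $x$ such that
\begin{equation}\label{eq:all}
\#\{q:V(x-q)\leqslant N+j\}\leqslant4\theta(1+j^2)e^j\qquad\text{for all }j\in\mathbb{Z}.
\end{equation}
In particular, $V(x-q)\geqslant N-2\ln\theta-C$ for every center.

Put $Y_0=\frac12\ln n$. Let $\Pi$ project onto the span of the vectors $g(x-q)$ with
$V(x-q)\leqslant N+Y_0$. Its rank is $o(n)$ by (\ref{eq:all}). Set
$h=\sqrt{Y_0/(16n)}\,(I-\Pi)G$. With probability $1-o(1)$ we have
$\|(I-\Pi)G\|\geqslant\|G\|-|\Pi G|\geqslant\sqrt{sn}/2$, and hence
\[
\tfrac s2\|h\|^2\geqslant\frac{s^2\ln n}{256}.
\]
A center with $V(x-q)=N+t$, $t>Y_0$, can cover $x+h$ only if
$\langle g(x-q),h\rangle\leqslant-t$. This event has probability at most
\[
\exp\Bigl(-\frac{8t^2}{Y_0(1+t/N)}\Bigr)\leqslant e^{-4t}.
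\]
By (\ref{eq:all}), these probabilities add up to $o(1)$. So with probability $1-o(1)$, the point
$x+h$ is covered by a center whose gradient is orthogonal to $h$. For this center,
(\ref{eq:conv}) forces $(s^2/256)\ln n\leqslant2\ln\theta+C$. This proves part (d).\hfill$\square$

\section{COMPARISON WITH LATTICE QUANTIZERS}
\subsection{The type lattice}
The lattice of types with denominator $k$ has asymptotically $k^n/n!$ points. With
$a=\lfloor m/2\rfloor$, its covering radii are $k^{-1}\sqrt{a(m-a)/m}$ in $L_2$ and
$2a(m-a)/(km)$ in $L_1$~\cite{Reznik}. The corresponding unit balls in $X$ have volumes
$\pi^{n/2}/\Gamma(1+n/2)$ and $2^{-n}\binom{2n}n\sqrt m/n!$. By Stirling's formula, the excess rates
of this quantizer are
\[
\tfrac m2\log_2\tfrac{\pi e}2+O(\log m)\quad\text{in }L_2,\qquad
m\log_2e+O(\log m)\quad\text{in }L_1 .
\]
These are about $1.05$ and $1.44$ bits per letter. By Theorem~\ref{th:rate}, the part of this excess
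that no quantizer can remove is $\log_2m+O(\log\log m)$ bits in total.

Every convex body has a lattice covering of density $n(\log n)^{1+o(1)}$~\cite{LiLiu}. So
Theorem~\ref{th:rate} also gives the excess rate of the best lattice quantizer, to the same
precision.

\subsection{The maximum norm}
The restriction $r<\infty$ is necessary. Under $L_\infty$, the ball $B$ is a central section of the
$m$-dimensional cube. Consider the lattice $A_n^*$, which underlies the dual type lattice
of~\cite{Reznik}. It has covolume $m^{-1/2}$, and its Voronoi cell lies in
$[-\frac12,\frac12]^m$~\cite[Chapter~21]{CS}. A hyperplane section of this cube has volume at most
$\sqrt2$~\cite{Ball}. Therefore $\theta(X)\leqslant\sqrt{2m}$, and the excess rate is at most
$\frac12\log_2m+\frac12$. To leading order, this is at most half of the excess rate for any fixed
finite $r$.

\section{CONCLUSIONS}
The covering density of a 2-uniformly smooth norm, or of a subspace of $L_r$ with
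$1\leqslant r<\infty$, is linear in the dimension up to logarithmic factors, when the smoothness
constant or $r$ is fixed. For all these distances, high-rate worst-case quantization of a
distribution costs $\log_2m+O(\log\log m)$ bits beyond the volume bound. We have not closed the gap
between $n$ and $n\log n$, even for Euclidean balls. We also leave open whether the logarithmic loss
for subspaces of $L_1$ can be removed, whether 2-uniform convexity alone gives a linear bound, and
what the order of the density is under $L_\infty$.

\end{document}
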